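\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\ts}{\operatorname{ts}}

\begin{document}

\title{Optimal Control of the Nonlinear LWR Traffic Flow Model on a Circular Road via Bounded Variable Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article solves the terminal-cost regulation problem for the nonlinear Lighthill-Whitham-Richards (LWR) model on a circular road with a concave fundamental diagram. The speed limit ratio may vary freely in space and time within bounds $[\alpha,\beta]$, which replace a control penalty. Shocks and mixed traffic regimes are allowed. For each horizon, one explicit bang-bang trajectory minimizes the integral of every convex function of the final density. Its final state is the taut string between two Lax-Hopf solutions, and a proportional feedback that respects the bounds approaches its cost. Formulas follow for the lowest attainable peak density and the minimum time to uniform traffic. For convex running costs, a sampled control law is given that depends on neither the cost nor the horizon. It is optimal if $\alpha=0$ or if the initial density lies on one linear branch of the diagram. In general, it is optimal within the factor $1+\alpha/\beta<2$, up to a term proportional to the sampling period. When $\alpha>0$, there are initial densities for which no trajectory is optimal for all horizons.
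\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{A}{} road operator facing a traffic jam has a deadline and a narrow range of speed limits that may be posted. The operator needs to know how much of the jam can be removed by the deadline, and which speed limits remove it. The standard setting for these questions is the Lighthill-Whitham-Richards (LWR) model \cite{LW,Richards}. Written for the cumulative vehicle count, it is a Hamilton-Jacobi equation, solved in the absence of control by the Lax-Hopf formula \cite{Daganzo,Claudel}.

Sharp results are available when the control acts at a boundary or on the initial state. Minimum-time regulation by the upstream flow was studied in \cite{Tang}, and bang-bang control of a junction in \cite{CS}. The profiles that can be produced by choosing the initial state were characterized in \cite{CP,EZ}, where the backward solution used below plays a central role.

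Variable speed limits (VSL) act inside the domain and multiply the flux. For the cell transmission model, optimal control has an exact convex relaxation when flows may be reduced to zero \cite{Como}. A positive lower bound on the speed limit destroys this convexity. For the continuous model, \cite{DPR} proves existence and computes cost variations for outflow tracking with a speed limit that depends on time only. Karafyllis and Papageorgiou \cite{KP} obtain exponential stabilization of classical solutions with a distributed ratio in $(0,1]$, without an optimality criterion.

Block and Stockar designed linear quadratic regulators (LQR) for the linearized model, first on an infinite horizon \cite{BS24} and then on a finite one \cite{BS26}. The latter design switches between free-flow and congested gains. Their simulations show that short horizons can demand infeasible speed limits, and they leave the inclusion of constraints open. Later work adds a pointwise-in-time safety filter for the density \cite{Zhu} and treats tracking for a linearized pedestrian model \cite{BB}. These results do not identify the best performance that bounded speed limits can achieve in the nonlinear model.

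This article determines that performance on the circular road of \cite{BS26}, for any concave fundamental diagram, with bounds $0\le\alpha\le b\le\beta$ on the VSL ratio in place of the control penalty. There are three main contributions:
\begin{enumerate}
\item The problem with a convex terminal cost is solved globally, for arbitrary initial densities. One bang-bang trajectory is optimal for all such costs (Theorem~\ref{thm:fin}).
\item For convex running costs, one sampled law is optimal on every horizon if $\alpha=0$ or the initial density lies on one linear branch of the diagram. Otherwise it loses at most a factor $1+\alpha/\beta$ and a sampling term (Theorem~\ref{thm:inf}). Optimality at all times can be impossible when $\alpha>0$ (Proposition~\ref{prop:no}).
\item The lowest attainable peak density and the minimum time to uniform traffic are computed from the uncontrolled solution alone (Corollary~\ref{cor:time}).
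\end{enumerate}
Optima are taken over the closure of the solutions with Lipschitz speed limits. An explicit feedback approaches the costs in both theorems (Proposition~\ref{prop:fb}).

The main tool is the taut string between two obstacles. That it minimizes all convex functionals of the slope is classical \cite{Veinott,Salehi}. For obstacles that are vertical shifts of one function, it is also known to generate the one-dimensional total variation flow \cite{Briani}. What is shown here is that this structure is compatible with the Lax-Hopf evolution, and that the string can be reached despite the nonconvex lower bound on the flow.

Section~\ref{sec:model} sets up the model and the cost. Section~\ref{sec:control} constructs the controls. Section~\ref{sec:sens} examines the roles of the horizon and the bounds, and Section~\ref{sec:conc} concludes.

\section{MODEL DESCRIPTION}\label{sec:model}
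\subsection{Lighthill-Whitham-Richards Model}
The fundamental diagram $q$ is concave and Lipschitz on $[0,\rmax]$, zero at both ends and positive in between. It is extended by zero outside this interval. The triangular and Greenshields diagrams are examples. The road is a circle of length $L$, and the initial density $\rho_0$ is any measurable $L$-periodic function with values in $[0,\rmax]$ and mean $\bar\rho\in(0,\rmax)$.

States are described by cumulative counts. Let $\X$ be the set of Lipschitz functions $X:\mathbb{R}\to\mathbb{R}$ such that
\begin{equation}
0\le -X'\le\rmax,\qquad X(z+L)=X(z)-\bar\rho L .
\end{equation}
The density of $X$ is $-X'$, and the initial state is $N_0(z)=-\int_0^z\rho_0$. The set $\X$ is convex and closed under maxima and minima. Its affine elements represent uniform traffic.

For $s\ge0$, define
\begin{align}
k_s(x)&=\max_{0\le r\le\rmax}\{sq(r)-rx\},\\
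\Gamma_sX(z)&=\min_y\{X(y)+k_s(z-y)\},\label{eq:LH}\\
\check\Gamma_sX(y)&=\max_z\{X(z)-k_s(z-y)\}.
\end{align}
The extrema in the last two lines are attained with $|z-y|\le s\operatorname{Lip}(q)$. The kernel is convex in $x$ and nondecreasing in $s$. For $\theta\ge0$ and $r\in[0,\rmax]$, it satisfies
\begin{equation}\label{eq:kernel}
\begin{gathered}
k_{\theta s}(\theta x)=\theta k_s(x),\qquad \min_x\{k_s(x)+rx\}=sq(r),\\
k_{s+s'}(x+x')\le k_s(x)+k_{s'}(x').
\end{gathered}
\end{equation}
Both $\Gamma$ and $\check\Gamma$ are order-preserving semigroups on $\X$ that commute with translations and additive constants, and
\begin{equation}\label{eq:adj}
\check\Gamma_sY\le X\iff Y\le\Gamma_sX .
\end{equation}

The function $\Gamma_sX$ is the viscosity solution of $\partial_sN=q(-\partial_zN)$ with initial value $X$, and its density is the entropy solution of the uncontrolled LWR model \cite{KR}. This density is continuous in $s$ with values in $L^1(0,L)$, and the integral of any convex function of it is nonincreasing \cite{Kruzhkov}. The reflection $X\mapsto-X(-\,\cdot)$ conjugates $\Gamma$ to $\check\Gamma$. Hence $\check\Gamma_sX$ also has an $L^1$-continuous density, and it satisfies $\partial_sN=-q(-\partial_zN)$ almost everywhere.

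Let $m(X)$ and $M(X)$ be the minimum and maximum of the periodic function $X(z)+\bar\rho z$. By \eqref{eq:kernel},
\begin{equation}\label{eq:mM}
\begin{gathered}
m(\Gamma_sX)=m(X)+sq(\bar\rho),\\
M(X)\le M(\Gamma_sX)\le M(X)+sq(\bar\rho).
\end{gathered}
\end{equation}

\subsection{Variable Speed Limits}
As in \cite{KP,BS26}, the VSL ratio $b(z,t)$ scales the diagram, so that $\partial_t\rho+\partial_z(bq(\rho))=0$. With $\rho=-\partial_zN$, the model is
\begin{equation}\label{eq:HJ}
\partial_tN=b\,q(-\partial_zN),\qquad \alpha\le b\le\beta,
\end{equation}
where $0\le\alpha<\beta$. Put $\delta=\beta-\alpha$. For Lipschitz $b$, the solution of \eqref{eq:HJ} is the unique viscosity solution, which is the vanishing viscosity limit \cite{CL,CIL}. By the comparison principle,
\begin{equation}\label{eq:feas}
\Gamma_{\alpha(t-s)}N(s)\le N(t)\le\Gamma_{\beta(t-s)}N(s),\qquad s\le t .
\end{equation}
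A curve $N(t)\in\X$ with $N(0)=N_0$ is called \emph{feasible} if it satisfies \eqref{eq:feas}.

A feasible trajectory is Lipschitz. It is a viscosity supersolution of \eqref{eq:HJ} for $b=\alpha$ and a subsolution for $b=\beta$. To see this, let a smooth $\phi$ touch $N$ at $(z,t)$, put $r=-\partial_z\phi(z,t)$, and take $s=t-\varepsilon$ in \eqref{eq:feas}. If $\phi$ touches from below, the bound $k_{\alpha\varepsilon}(x)\ge\alpha\varepsilon q(r)-rx$ gives $\partial_t\phi\ge\alpha q(r)$ as $\varepsilon\to0$. If it touches from above, the choice $z-y=\beta\varepsilon v$ in \eqref{eq:LH}, with $v$ a supergradient of $q|_{[0,\rmax]}$ at $r$, gives $\partial_t\phi\le\beta q(r)$.

In particular, a feasible trajectory satisfies \eqref{eq:HJ} almost everywhere for some measurable $b$. Proposition~\ref{prop:fb} shows that it is a uniform limit of solutions with Lipschitz $b$. The definition therefore admits discontinuous speed limits only through such limits.

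\subsection{Cost Function}
For a convex Lipschitz function $F$ on $[0,\rmax]$, let
\begin{equation}
E_F(X)=\int_0^L\big[F(-X')-F(\bar\rho)\big]\,dz ,
\end{equation}
which is nonnegative by Jensen's inequality. Given two such functions $F_f$ and $F$, the cost is
\begin{equation}\label{eq:cost}
J(N)=E_{F_f}(N(t_f))+\int_0^{t_f}E_F(N(t))\,dt .
\end{equation}
The first term is omitted if $t_f=\infty$. For a constant setpoint $\rho_d$, the choices $F_f=\frac S2(\rho-\rho_d)^2$ and $F=\frac Q2(\rho-\rho_d)^2$ give the state terms of the cost in \cite{BS26}, up to a constant.

Write $X\preceq Y$ if $E_F(X)\le E_F(Y)$ for every $F$. This is the majorization order on densities, and $\Gamma_sX\preceq X$. If $X\preceq Y$ and the density of $Y$ lies in a closed interval $I$, then so does that of $X$, as the choice $F=\operatorname{dist}(\cdot,I)$ shows.

\section{CONTROL FORMULATION}\label{sec:control}
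This section first derives a lower bound valid for all feasible trajectories. Controls are then constructed for the infinite and finite horizon problems, and finally realized by feedback.

For $Y\in\X$, let $\Un(Y)$ be the set of $X\in\X$ with $X\le Y$ that are concave on each component of $\{X<Y\}$. Let $\Ov(Y)$ be the set of $X\in\X$ with $X\ge Y$ that are convex on each component of $\{X>Y\}$.

Call $z$ a \emph{convex point} of $X$ if a strictly convex parabola touches $X$ locally from below at $z$. A continuous function is concave on an open interval exactly when it has no convex point there. Thus, for $X\le Y$, membership in $\Un(Y)$ means that $X=Y$ at every convex point of $X$. The set $\Ov(Y)$ has the symmetric description.

\begin{lemma}\label{lem:calc}
Let $X,Y,Z\in\X$.
\begin{enumerate}
\item[(a)] If $X\in\Un(Y)$ and $Y\in\Un(Z)$, then $X\in\Un(Z)$. The same holds for $\Ov$.
\item[(b)] If $X\in\Un(Y)$, then $\Gamma_sX\in\Un(\Gamma_sY)$ for all $s\ge0$.
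\item[(c)] If $X\in\Un(Y)$ and $Z\le Y$, then $\min\{X,Z\}\preceq Z$. If $X\in\Ov(Y)$ and $Z\ge Y$, then $\max\{X,Z\}\preceq Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a convex point $z$ of $X$ one has $X(z)=Y(z)$. The same parabola then touches $Y$ from below, so $Y(z)=Z(z)$. The argument for $\Ov$ is symmetric.

(b) Let $z$ be a convex point of $\Gamma_sX$, and let $y$ attain the minimum in \eqref{eq:LH}. Then
\[
\Gamma_sX(z+x)\le X(y+x)+k_s(z-y)
\]
for all $x$, with equality at $x=0$. Hence $y$ is a convex point of $X$, and $X(y)=Y(y)$. It follows that $\Gamma_sY(z)\le\Gamma_sX(z)$. The reverse inequality holds everywhere.

(c) By uniform approximation it suffices to take $F$ smooth. If $X<Z$ everywhere, then $X$ is concave with a periodic derivative, so it is affine and $E_F(X)=0$. Otherwise each component of $\{X<Z\}$ is a bounded interval on which $X$ is concave, with $X=Z$ at the ends. On this interval $F'(-X')$ is nondecreasing, and
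\begin{align*}
\int\big[F(-Z')-F(-X')\big]dz&\ge-\int F'(-X')(Z-X)'\,dz\\
&=\int(Z-X)\,d\big[F'(-X')\big]\ge0 .
\end{align*}
Summing over the components on the circle proves the first claim. For the second, both factors in the last integral change sign.
\end{proof}

The next lemma is the periodic form of the classical taut string property. A proof is included for completeness. Write $[A,B]=\{X\in\X:A\le X\le B\}$.

\begin{lemma}\label{lem:ts}
For $A\le B$ in $\X$, there is exactly one $W\in\Ov(A)\cap\Un(B)$ with $m(W)=m(B)$, denoted by $\ts(A,B)$. It satisfies $W\preceq Z$ for all $Z\in[A,B]$. If it is not affine, then $M(W)=M(A)$.
\end{lemma}
\begin{proof}
Let $W$ minimize $\int_0^L(X')^2dz$ over $[A,B]$. A minimizer exists by compactness and lower semicontinuity. Suppose that $W<B$ at a convex point $z$, and let $\ell$ be the tangent at $z$ to the touching parabola. The component of $\{W<\ell+\varepsilon\}$ containing $z$ shrinks to $z$ as $\varepsilon\downarrow0$. Replacing $W$ by its chord on this component and its periodic copies lowers the integral and, for small $\varepsilon$, stays in $[A,B]$. This contradiction gives $W\in\Un(B)$. Symmetrically, $W\in\Ov(A)$.

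If $W$ does not touch $B$, it is affine and may be raised until it does. Concavity between contact points then shows that $W+\bar\rho z$ attains its minimum at a contact point, so $m(W)=m(B)$. In the same way, a non-affine $W$ touches $A$ and has $M(W)=M(A)$.

Now take any $W\in\Ov(A)\cap\Un(B)$ and $Z\in[A,B]$. By Lemma~\ref{lem:calc}(c),
\[
W=\max\{W,\min\{W,Z\}\}\preceq\min\{W,Z\}\preceq Z .
\]
A strictly convex $F$ shows that the density of $W$ is unique, and $m(W)$ fixes the additive constant.
\end{proof}

Define
\begin{equation}\label{eq:W}
W_t=\ts(\Gamma_{\alpha t}N_0,\Gamma_{\beta t}N_0).
\end{equation}
The two obstacles are the counts obtained by posting the lowest and the highest limit everywhere. By \eqref{eq:feas} and Lemma~\ref{lem:ts},
\begin{equation}\label{eq:lower}
W_t\preceq N(t)\quad\text{for every feasible }N .
\end{equation}
It remains to determine when this bound can be attained.

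\subsection{Infinite Horizon Control for LWR Model}
For $\sigma\ge0$, put $G_\sigma X=\ts(X,\Gamma_\sigma X)$. Then $G_\sigma X\preceq X$ and $W_t=G_{\delta t}\Gamma_{\alpha t}N_0$.

\begin{lemma}\label{lem:G}
For $\sigma,s\ge0$ and $X,Y\in\X$,
\begin{enumerate}
\item[(a)] $G_\sigma G_sX=G_{\sigma+s}X$,
\item[(b)] $G_\sigma\Gamma_sX\preceq G_\sigma X$,
\item[(c)] $G_\sigma X\preceq G_\sigma Y$ whenever $X\in\Un(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $V=G_\sigma G_sX$. Lemma~\ref{lem:calc}(a) gives $V\in\Ov(X)$. Also $V\in\Un(\Gamma_\sigma G_sX)$, and $\Gamma_\sigma G_sX\in\Un(\Gamma_{\sigma+s}X)$ by Lemma~\ref{lem:calc}(b). Hence $V\in\Un(\Gamma_{\sigma+s}X)$. Finally, $m(V)=m(\Gamma_{\sigma+s}X)$ by \eqref{eq:mM}, and the uniqueness in Lemma~\ref{lem:ts} applies.

(b) The state $\Gamma_sG_\sigma X$ lies in $[\Gamma_sX,\Gamma_\sigma\Gamma_sX]$. Therefore $G_\sigma\Gamma_sX\preceq\Gamma_sG_\sigma X\preceq G_\sigma X$.

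(c) The state $Z=\min\{\Gamma_\sigma X,G_\sigma Y\}$ lies in $[X,\Gamma_\sigma X]$, so $G_\sigma X\preceq Z$. Since $\Gamma_\sigma X\in\Un(\Gamma_\sigma Y)$ and $G_\sigma Y\le\Gamma_\sigma Y$, Lemma~\ref{lem:calc}(c) gives $Z\preceq G_\sigma Y$.
\end{proof}

Fix a sampling period $h>0$. Starting from $N^h(0)=N_0$, define, for $j=0,1,\dots$,
\begin{equation}\label{eq:law}
N^h(jh+s)=\Gamma_{\alpha s}G_{\delta s}N^h(jh),\qquad0\le s\le h .
\end{equation}
The plan for each period uses only the state at its start. It involves neither the cost nor the horizon.

\begin{theorem}\label{thm:inf}
The trajectory $N^h$ is feasible. Let $\gamma=1+\alpha/\beta$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha=0$, or that $q$ is affine on an interval containing the values of $\rho_0$. Then $N^h(t)=W_t$ for all $t$, and $N^h$ minimizes \eqref{eq:cost} among feasible trajectories for all $F_f$, $F$ and $t_f\le\infty$.
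\item[(ii)] In every case, $N^h(t)\preceq W_T$ whenever $T\ge0$ and $t\ge\gamma T+h$. For every $F$, every $t_f\le\infty$ and every feasible $N$,
\begin{equation}\label{eq:ratio}
\int_0^{t_f}\!E_F(N^h)\,dt\le\gamma\int_0^{t_f}\!E_F(N)\,dt+hE_F(N_0).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
For $s\le s'$, Lemma~\ref{lem:G}(a) gives
\[
G_{\delta s}X\le G_{\delta s'}X\le\Gamma_{\delta(s'-s)}G_{\delta s}X .
\]
Applying $\Gamma_{\alpha s'}$ proves \eqref{eq:feas} within one period. The semigroup and order properties of $\Gamma$ extend it across periods.

(i) If $\alpha=0$, then $N^h(t)=G_{\beta t}N_0=W_t$ by Lemma~\ref{lem:G}(a). Suppose instead that $q(r)=a+vr$ on a closed interval $I$ containing the values of $\rho_0$. States with density in $I$ are preserved by $\Gamma$ and $G$, and on them $\Gamma_sX(z)=X(z-vs)+as$. By uniqueness, $G$ commutes with translations and additive constants. Thus $N^h(t)=G_{\delta t}\Gamma_{\alpha t}N_0=W_t$. Optimality follows from \eqref{eq:lower}.

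(ii) Lemma~\ref{lem:calc}(b) gives $\Gamma_{\alpha h}G_{\delta h}X\in\Un(\Gamma_{\beta h}X)$. Induction with Lemma~\ref{lem:calc}(a),(b) then yields
\begin{equation}\label{eq:P1}
N^h(jh)\in\Un(\Gamma_{\beta jh}N_0).
\end{equation}
Next, Lemma~\ref{lem:G}(a),(b) gives $G_\sigma\Gamma_{\alpha s}G_{\delta s}X\preceq G_{\sigma+\delta s}X$ for every $\sigma\ge0$. Applying this backward from time $t$, one period at a time, gives
\begin{equation}\label{eq:P2}
N^h(t)\preceq G_{\delta(t-jh)}N^h(jh),\qquad t\ge jh .
\end{equation}
In particular, $N^h(t)\preceq N_0$.

Choose $j=\lceil\alpha T/(\beta h)\rceil$. Then $\beta jh\ge\alpha T$, and $t\ge\gamma T+h$ implies $t-jh\ge T$. Therefore
\begin{align*}
N^h(t)&\preceq G_{\delta T}N^h(jh)\preceq G_{\delta T}\Gamma_{\beta jh}N_0\\
&\preceq G_{\delta T}\Gamma_{\alpha T}N_0=W_T .
\end{align*}
The first step uses \eqref{eq:P2} and Lemma~\ref{lem:G}(a). The second uses \eqref{eq:P1} and Lemma~\ref{lem:G}(c), and the third uses Lemma~\ref{lem:G}(b).

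Finally, bound $E_F(N^h(t))$ by $E_F(N_0)$ for $t\le h$ and by $E_F(W_{(t-h)/\gamma})$ for $t>h$. A change of variable, \eqref{eq:lower} and $E_F\ge0$ give \eqref{eq:ratio}.
\end{proof}

\subsection{Finite Horizon Control for LWR Model}
In mixed traffic with $\alpha>0$, the curve $t\mapsto W_t$ need not be feasible (Proposition~\ref{prop:no}). Each of its points can nevertheless be reached by a trajectory designed for that deadline.

\begin{theorem}\label{thm:fin}
For every $0<t_f<\infty$, the trajectory
\begin{equation}\label{eq:star}
N^\star(t)=\max\big\{\Gamma_{\alpha t}N_0,\ \check\Gamma_{\beta(t_f-t)}W_{t_f}\big\}
\end{equation}
is feasible on $[0,t_f]$ and ends at $W_{t_f}$. It minimizes $E_{F_f}(N(t_f))$ among feasible trajectories, for all $F_f$ simultaneously. It satisfies \eqref{eq:HJ} almost everywhere with
\begin{equation}\label{eq:bang}
b^\star=\begin{cases}\beta,&\check\Gamma_{\beta(t_f-t)}W_{t_f}>\Gamma_{\alpha t}N_0,\\ \alpha,&\text{otherwise.}\end{cases}
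\end{equation}
If $F_f$ is strictly convex, every minimizer has the same final density.
\end{theorem}
\begin{proof}
Write $T=t_f$, $W=W_T$ and $A=\Gamma_{\alpha T}N_0$. Since $W\le\Gamma_{\beta T}N_0$, relation \eqref{eq:adj} gives $N^\star(0)=N_0$. Since $W\ge A$, also $N^\star(T)=W$. Fix $0\le s<t\le T$.

\emph{Upper bound in \eqref{eq:feas}.} Monotonicity in time and \eqref{eq:adj} give, respectively,
\begin{align*}
\Gamma_{\alpha t}N_0&\le\Gamma_{\beta(t-s)}\Gamma_{\alpha s}N_0,\\
\check\Gamma_{\beta(T-t)}W&\le\Gamma_{\beta(t-s)}\check\Gamma_{\beta(T-s)}W .
\end{align*}
Both right-hand sides are at most $\Gamma_{\beta(t-s)}N^\star(s)$.

\emph{Lower bound in \eqref{eq:feas}.} Fix $z$ and let $n=N^\star(z,t)$. Let $y$ attain the minimum defining $\Gamma_{\alpha t}N_0(z)$, and put $n_0=N_0(y)$. Then
\begin{equation}\label{eq:n}
n\ge n_0+k_{\alpha t}(z-y).
\end{equation}
With $\theta=s/t$, set $z_\theta=(1-\theta)y+\theta z$ and $n_\theta=(1-\theta)n_0+\theta n$. It suffices to prove
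\begin{equation}\label{eq:claim}
N^\star(z_\theta,s)\le n_\theta ,
\end{equation}
because \eqref{eq:kernel} and \eqref{eq:n} then give
\[
\big(\Gamma_{\alpha(t-s)}N^\star(s)\big)(z)\le n_\theta+(1-\theta)k_{\alpha t}(z-y)\le n .
\]
The first term of \eqref{eq:star} obeys \eqref{eq:claim}, since
\[
\Gamma_{\alpha s}N_0(z_\theta)\le n_0+\theta k_{\alpha t}(z-y)\le n_\theta .
\]
For the second term, it must be shown that
\begin{equation}\label{eq:goal}
W(x)\le n_\theta+k_{\beta(T-s)}(x-z_\theta)\quad\text{for all }x .
\end{equation}
Introduce the convex functions
\begin{align*}
g(x)&=n_0+k_{\alpha T}(x-y),\\
g_0(x)&=n_0+k_{\beta T}(x-y),\\
g_1(x)&=n+k_{\beta(T-t)}(x-z).
\end{align*}
They satisfy
\begin{equation}\label{eq:order}
W\le\min\{g_0,g_1\},\qquad A\le g\le\min\{g_0,g_1\}.
\end{equation}
Indeed, $W\le\Gamma_{\beta T}N_0\le g_0$, and $W\le g_1$ restates $\check\Gamma_{\beta(T-t)}W(z)\le n$. The bounds $A\le g\le g_0$ are immediate. By \eqref{eq:kernel} and \eqref{eq:n},
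\[
g(x)\le n_0+k_{\alpha t}(z-y)+k_{\alpha(T-t)}(x-z)\le g_1(x).
\]

Given $x$, put $\xi=(x-z_\theta)/(\beta(T-s))$ and
\[
x_0=y+\beta T\xi,\qquad x_1=z+\beta(T-t)\xi .
\]
Since $(1-\theta)T+\theta(T-t)=T-s$, one has $x=(1-\theta)x_0+\theta x_1$. By homogeneity, the right-hand side of \eqref{eq:goal} equals $(1-\theta)g_0(x_0)+\theta g_1(x_1)$. If $x_0=x_1$, then \eqref{eq:goal} follows from \eqref{eq:order}.

Otherwise, let $\ell$ be the affine function on the segment between $x_0$ and $x_1$ with $\ell(x_i)=g_i(x_i)$. At both ends, $\ell\ge W$ and $\ell\ge g$. Convexity of $g$ gives $\ell\ge g\ge A$ on the whole segment. On a component of $\{W>\ell\}$ one would therefore have $W>A$, so $W$ would be convex there. Since $W=\ell$ at the ends of that component, this forces $W\le\ell$ on it, a contradiction. Hence $W(x)\le\ell(x)$, which is \eqref{eq:goal}.

Thus $N^\star$ is feasible, and \eqref{eq:lower} gives optimality. The final density is unique for strictly convex $F_f$ because $[A,\Gamma_{\beta T}N_0]$ is convex. The two terms in \eqref{eq:star} satisfy \eqref{eq:HJ} almost everywhere with $b=\alpha$ and $b=\beta$, respectively. The gradient of a maximum agrees almost everywhere with that of an active term, which gives \eqref{eq:bang}.
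\end{proof}

\subsection{Feedback Realization}
The trajectories above serve as feedforward references. For a feasible reference $N^r$ and a gain $\kappa>0$, consider
\begin{equation}\label{eq:fb}
b=\tfrac12(\alpha+\beta)+\kappa\,(N^r-N).
\end{equation}
Its gradient is $\partial_zb=\kappa(\rho-\rho^r)$, which has the proportional form of the laws in \cite{BS24,BS26}. Feedback on the integrated density error also appears in \cite{KP}.

\begin{proposition}\label{prop:fb}
The closed loop \eqref{eq:HJ}, \eqref{eq:fb} has a unique viscosity solution $N^\kappa$ with initial value $N_0$. The resulting $b$ is Lipschitz and stays in $[\alpha,\beta]$, and $|N^\kappa-N^r|\le\delta/(2\kappa)$. For $t_f\le\infty$,
\begin{equation}\label{eq:fbcost}
\int_0^{t_f}E_F(N^\kappa)\,dt\le\int_0^{t_f}E_F(N^r)\,dt+\frac{C_F}{\kappa},
\end{equation}
where $C_F=L\rmax[F'(\rmax)-F'(0)]/q(\bar\rho)$. For the references of Theorems~\ref{thm:inf}(i) and~\ref{thm:fin} and finite $t_f$, also $E_{F_f}(N^\kappa(t_f))\to E_{F_f}(W_{t_f})$ as $\kappa\to\infty$.
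\end{proposition}
\begin{proof}
The closed-loop right-hand side is continuous, nonincreasing in $N$, and uniformly Lipschitz in $(z,t)$. The standard existence, comparison and stability results \cite{CL,CIL} thus apply to the periodic unknown $N+\bar\rho z$. On $N^r+\delta/(2\kappa)$ the law gives $b=\alpha$, so this function is a supersolution. On $N^r-\delta/(2\kappa)$ it gives $b=\beta$, so this one is a subsolution. Comparison proves the error bound, and hence $\alpha\le b\le\beta$.

To estimate the cost, mollify $N_0$ and $N^r$, and approximate $q$ uniformly by smooth nonnegative functions supported in $[0,\rmax]$. Add a viscosity $\nu>0$. The smooth solutions satisfy
\[
\partial_t\rho+\partial_z(bq(\rho))=\nu\,\partial_{zz}\rho,\qquad\partial_zb=\kappa(\rho-\rho^r),
\]
and $0\le\rho\le\rmax$ by the maximum principle. By stability, their counts converge locally uniformly to $N^\kappa$. Thus $N^\kappa(t)\in\X$. By comparison $N^\kappa$ is feasible, so $N^\kappa$ and $b$ are Lipschitz.

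For $0<c<\rmax$, let $e_c$ denote $E_F$ with $F(r)=(r-c)^+$. The entropy inequality for the viscous equation gives
\begin{align*}
\frac{d}{dt}e_c(N)&\le-\kappa q(c)\int_{\{\rho>c\}}(\rho-\rho^r)\,dz\\
&\le-\kappa q(c)\big[e_c(N)-e_c(N^r)\big].
\end{align*}
Integrate and pass to the limit, using weak lower semicontinuity on the left. With $\lambda=\kappa q(c)$, the result is
\begin{multline}\label{eq:level}
e_c(N^\kappa(t))\le e^{-\lambda t}e_c(N_0)\\
+\lambda\int_0^te^{-\lambda(t-s)}e_c(N^r(s))\,ds .
\end{multline}
For $c\le\bar\rho$, one has $e_c(N_0)\le Lc$ and $q(c)\ge cq(\bar\rho)/\rmax$. For $c\ge\bar\rho$, the same bounds hold with $\rmax-c$ in place of $c$ on the right. Hence $e_c(N_0)/q(c)\le L\rmax/q(\bar\rho)$. Since $E_F=\int e_c\,F''(dc)$, integrating \eqref{eq:level} in $t$ and $c$ proves \eqref{eq:fbcost}.

Both terms in \eqref{eq:star} are continuous in time with values in $W^{1,1}(0,L)$, and the maximum is a continuous operation on that space. So $e_c(N^\star(s))\to e_c(W_{t_f})$ as $s\uparrow t_f$. Also $e_c(W_s)\le e_c(N^\star(s))$ by \eqref{eq:lower}. For either reference, \eqref{eq:level} therefore gives
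\[
\limsup_{\kappa\to\infty}e_c(N^\kappa(t_f))\le e_c(W_{t_f}).
\]
The $e_c$ are uniformly bounded, so this inequality may be integrated against the finite measure $F_f''$. The matching lower bound is \eqref{eq:lower}.
\end{proof}

The minima in Theorems~\ref{thm:inf}(i) and~\ref{thm:fin} therefore equal the infima over Lipschitz speed limits in $[\alpha,\beta]$. On a finite horizon, each such control has a finite penalty $\frac R2\iint(\partial_zb)^2$, which is the penalty used in \cite{BS26}. The minima are thus also the limits of the penalized optimal values as $R\to0$.

\section{PARAMETER SENSITIVITY ANALYSIS}\label{sec:sens}
The trajectories \eqref{eq:law} and \eqref{eq:star} do not depend on the weights $Q$ and $S$. The attainable performance is set by the horizon and the bounds.

\subsection{Impact of $t_f$ on the Optimal Solution}
Let $D(s)=M(\Gamma_sN_0)-m(\Gamma_sN_0)$. This is the largest vehicle excess $\int_y^z(\rho-\bar\rho)$ over arcs of the uncontrolled road at time $s$.

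\begin{corollary}\label{cor:time}
Among feasible trajectories, the lowest peak density at time $t_f$ is
\begin{equation}\label{eq:peak}
\sup_{y<z}\frac{\Gamma_{\alpha t_f}N_0(y)-\Gamma_{\beta t_f}N_0(z)}{z-y},
\end{equation}
and $N^\star$ attains it. Uniform density can be reached at time $t_f$ if and only if $t_f\ge T^\star$, where $T^\star$ is the unique solution of
\begin{equation}\label{eq:Tstar}
D(\alpha T^\star)=(\beta-\alpha)\,q(\bar\rho)\,T^\star .
\end{equation}
\end{corollary}
\begin{proof}
Let $A=\Gamma_{\alpha t_f}N_0$ and $B=\Gamma_{\beta t_f}N_0$, and let $c$ be the supremum in \eqref{eq:peak}. Every state in $[A,B]$ has peak density at least $c$. The state $X(z)=\sup_{x\ge0}\{A(z-x)-cx\}$ lies in $[A,B]$. Its density is at most $c$, because $X(z)+cz$ is nondecreasing. Since $W_{t_f}\preceq X$, the density of $W_{t_f}$ is also at most $c$.

By Theorem~\ref{thm:fin}, uniform density is reachable exactly when $[A,B]$ contains an affine state, that is, when $M(A)\le m(B)$. By \eqref{eq:mM}, this reads $D(\alpha t_f)\le\delta q(\bar\rho)t_f$. The function $D$ is continuous and nonincreasing, which proves the second claim.
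\end{proof}

For $t_f=T^\star$, formula \eqref{eq:star} reduces to
\begin{equation}
N^\star(z,t)=\max\big\{\Gamma_{\alpha t}N_0(z),\ m(N_0)+\beta q(\bar\rho)t-\bar\rho z\big\}.
\end{equation}
This time-optimal control holds traffic at the lowest limit, except in platoons of density $\bar\rho$. These run at the highest limit and cover the road at time $T^\star$.

\subsection{Impact of $\alpha$ on the Optimal Solution}
The next result shows that the hypothesis of Theorem~\ref{thm:inf}(i) cannot be dropped. For the triangular diagram, it applies to one free-flow arc and one congested arc.

\begin{proposition}\label{prop:no}
Let $\alpha>0$. Let $\rho_0$ equal $\rho_1$ on one arc and $\rho_2$ on the complementary arc, where $0<\rho_1<\bar\rho<\rho_2<\rmax$ and $q$ is not affine on $[\rho_1,\rho_2]$. There is $T_0>0$ such that, for $0<t<T\le T_0$, no feasible trajectory has both the density of $W_t$ at time $t$ and that of $W_T$ at time $T$.
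\end{proposition}
\begin{proof}
For $r_1<\bar\rho<r_2$, let $\chi(r_1,r_2)$ be the value at $\bar\rho$ of the chord of $q$ over $[r_1,r_2]$. If the density of $X$ lies in $[r_1,r_2]$, then
\begin{equation}\label{eq:chord}
M(\Gamma_sX)\ge M(X)+s\chi(r_1,r_2).
\end{equation}
Indeed, let $y$ attain $M(X)$. Then $X(z)\ge X(y)+\min_i\{-r_i(z-y)\}$, so \eqref{eq:kernel} gives
\[
\Gamma_sX(z)\ge X(y)+\min_i\{sq(r_i)-r_i(z-y)\}.
\]
Evaluating at the point where the two terms agree proves \eqref{eq:chord}.

For small $s$, the uncontrolled density has one shock from $\rho_1$ to $\rho_2$ and is nonincreasing around the rest of the circle. The maximum defining $M(\Gamma_sN_0)$ is attained at this shock. Hence \eqref{eq:chord} is an equality for $X=N_0$, $r_i=\rho_i$ and small $s$. Choose $0<T_0<T^\star$ such that this holds for $s\le\alpha T_0$.

Let $A=\Gamma_{\alpha t}N_0$. Since $\Gamma_{\beta t}N_0\ge A+\delta t\min_iq(\rho_i)$, the state $(1-\varepsilon)A+\varepsilon(M(A)-\bar\rho z)$ lies between the two obstacles for small $\varepsilon>0$. The density of $W_t$ therefore lies in $[r_1,r_2]$, where $r_i=(1-\varepsilon)\rho_i+\varepsilon\bar\rho$. A concave function that is not affine on an interval lies strictly above its chord in the interior, so $\chi(r_1,r_2)>\chi(\rho_1,\rho_2)$.

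Let $N$ be feasible, with the density of $W_t$ at time $t$. By \eqref{eq:feas}, \eqref{eq:chord} and Lemma~\ref{lem:ts},
\begin{align*}
M(N(T))&\ge M(A)+\alpha(T-t)\chi(r_1,r_2)\\
&>M(\Gamma_{\alpha T}N_0)=M(W_T),
\end{align*}
whereas $m(N(T))\le m(\Gamma_{\beta T}N_0)=m(W_T)$. The difference $M-m$ depends only on the density, so the densities at time $T$ differ.
\end{proof}

The conflict arises because a strong shock removes vehicle excess by itself. Smoothing the traffic for an early deadline weakens the shock and gives up part of this effect.

\subsection{Circular Road Case Study}
The circular road in \cite{BS26} has $L=1$~km and a triangular diagram with free speed $72$~km/h, critical density $15$~veh/km and $\rmax=150$~veh/km. The initial density is $20$~veh/km on three arcs of length $100$~m starting at $200$, $450$ and $700$~m. It is $5$~veh/km elsewhere. Thus $\bar\rho=9.5$~veh/km, $q(\bar\rho)=0.19$~veh/s and $D(0)=1.8$~veh.

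Without control, the rear of each jam moves at $340/27$~m/s and its front at $-20/9$~m/s, so the jams vanish after $6.75$~s. They leave three platoons of density $15$~veh/km and length $150$~m, separated by gaps of $100$, $100$ and $350$~m. This pattern then translates rigidly. For $s\ge6.75$~s,
\[
D(s)=3(0.15)(5.5)-2(0.1)(4.5)=1.575\ \text{veh}.
\]
Equation \eqref{eq:Tstar} gives $T^\star=1.575/(0.19\,\delta)$~s, provided that this value satisfies $\alpha T^\star\ge6.75$~s. For $\alpha=0$, it gives $T^\star=1.8/(0.19\,\beta)$~s.

\begin{table}[ht]
\centering
\caption{Minimum Time to Uniform Density.}\label{tab:T}
\begin{tabular}{l|l|l}
\hline\hline
Permitted limits [km/h] & $\delta$ & $T^\star$ [s]\\ \hline
64 to 72 & 1/9 & 74.6\\
60 to 72 & 1/6 & 49.7\\
64 to 80 & 2/9 & 37.3\\
48 to 72 & 1/3 & 24.9\\
0 to 72 & 1 & 9.5\\
\hline\hline
\end{tabular}
\end{table}

Table~\ref{tab:T} shows that the horizons of $75$, $50$ and $25$~s used in \cite{BS26} can all be met without exceeding the nominal limit. It also shows that no controller restricted to between $64$ and $80$~km/h can make the density uniform in $25$~s. These values place no restriction on $\partial_zb$, so they are lower bounds for designs that do.

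\section{CONCLUSIONS}\label{sec:conc}
On a circular road with a concave fundamental diagram and bounded speed limits, the best final state of the nonlinear LWR model is the taut string between the slowest and fastest Lax-Hopf solutions. It is optimal for every convex terminal cost of the form considered, and an explicit bang-bang trajectory reaches it. This determines the lowest peak density and the minimum regulation time.

For running costs, the problem is solved exactly when $\alpha=0$ or the initial density lies on one linear branch. In the remaining case, only the factor $1+\alpha/\beta$, with a sampling term, is proved, and this factor is not claimed to be sharp. Straight roads with inflow and a fixed positive penalty on $\partial_zb$ are not covered and are left for future work.

\begin{thebibliography}{99}
\bibitem{LW} M. J. Lighthill and G. B. Whitham, ``On kinematic waves II. A theory of traffic flow on long crowded roads,'' \emph{Proc. R. Soc. Lond. A}, vol. 229, pp. 317--345, 1955.
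\bibitem{Richards} P. I. Richards, ``Shock waves on the highway,'' \emph{Oper. Res.}, vol. 4, pp. 42--51, 1956.
\bibitem{Daganzo} C. F. Daganzo, ``A variational formulation of kinematic waves: Basic theory and complex boundary conditions,'' \emph{Transp. Res. B}, vol. 39, pp. 187--196, 2005.
\bibitem{Claudel} C. G. Claudel and A. M. Bayen, ``Lax-Hopf based incorporation of internal boundary conditions into Hamilton-Jacobi equation. Part I: Theory,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 1142--1157, 2010.
\bibitem{Tang} S.-X. Tang, A. Keimer, P. Goatin, and A. Bayen, ``A study on minimum time regulation of a bounded congested road with upstream flow control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis, ``An optimal control problem of traffic flow on a junction,'' arXiv:2312.15418.
\bibitem{CP} R. M. Colombo and V. Perrollaz, ``Initial data identification in conservation laws and Hamilton-Jacobi equations,'' \emph{J. Math. Pures Appl.}, vol. 138, pp. 1--27, 2020.
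\bibitem{EZ} C. Esteve-Yag\"ue and E. Zuazua, ``Reachable set for Hamilton-Jacobi equations with non-smooth Hamiltonian and scalar conservation laws,'' arXiv:2203.04731.
\bibitem{Como} G. Como, E. Lovisari, and K. Savla, ``Convexity and robustness of dynamic traffic assignment and freeway network control,'' \emph{Transp. Res. B}, vol. 91, pp. 446--465, 2016.
\bibitem{DPR} M. L. Delle Monache, B. Piccoli, and F. Rossi, ``Traffic regulation via controlled speed limit,'' \emph{SIAM J. Control Optim.}, vol. 55, pp. 2936--2958, 2017.
\bibitem{KP} I. Karafyllis and M. Papageorgiou, ``Feedback control of scalar conservation laws with application to density control in freeways by means of variable speed limits,'' \emph{Automatica}, vol. 105, pp. 228--236, 2019.
\bibitem{BS24} B. Block and S. Stockar, ``LQ control of traffic flow models via variable speed limits,'' in \emph{Proc. American Control Conf.}, 2024, pp. 4262--4267.
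\bibitem{BS26} B. Block and S. Stockar, ``Finite-horizon LQR control of the LWR traffic flow model via variable speed limits,'' arXiv:2606.03632, 2026.
\bibitem{Zhu} Z. Zhu, B. Block, and S. Stockar, ``Real-time in-domain congestion control for the LWR traffic model via control barrier functions,'' arXiv:2608.13841, 2026.
\bibitem{BB} B. Block and N. Bekiaris-Liberis, ``Finite-horizon linear quadratic tracking control of two-dimensional pedestrian flow,'' arXiv:2612.22675, 2026.
\bibitem{Veinott} A. F. Veinott, Jr., ``Least $d$-majorized network flows with inventory and statistical applications,'' \emph{Manage. Sci.}, vol. 17, pp. 547--567, 1971.
\bibitem{Salehi} J. D. Salehi, Z.-L. Zhang, J. Kurose, and D. Towsley, ``Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 6, pp. 397--410, 1998.
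\bibitem{Briani} A. Briani, A. Chambolle, M. Novaga, and G. Orlandi, ``On the gradient flow of a one-homogeneous functional,'' arXiv:1109.6765, 2011.
\bibitem{KR} K. H. Karlsen and N. H. Risebro, ``A note on front tracking and the equivalence between viscosity solutions of Hamilton-Jacobi equations and entropy solutions of scalar conservation laws,'' \emph{Nonlinear Anal.}, vol. 50, pp. 455--469, 2002.
\bibitem{Kruzhkov} S. N. Kruzhkov, ``First order quasilinear equations in several independent variables,'' \emph{Mat. Sb.}, vol. 81, pp. 228--255, 1970.
\bibitem{CL} M. G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton-Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 277, pp. 1--42, 1983.
\bibitem{CIL} M. G. Crandall, H. Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol. 27, pp. 1--67, 1992.
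\end{thebibliography}
\end{document}
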